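\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\title{A Short Convergence Proof for the Distributed Proximal LBFGS
Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence and
communication guarantees of DPLBFGS, the distributed proximal
quasi-Newton method of Lee, Lim, and Wright. It covers both variants
of the method and all four problem classes in their analysis,
including global linear convergence under quadratic growth. The proof
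rests on two facts. After the curvature pairs are normalized, the
LBFGS matrices range over a compact set. And a convex function $\ell$
with $\ell(0)=0$ satisfies $\ell(av)\le a\ell(v)$ for $0<a\le1$. The
first fact replaces the usual matrix estimates, and the second handles
the inner solver, the line search, and the outer rates. No constant is
lost, and those for the inner solver and for nonconvex problems
improve.
\end{abstract}

\section{Introduction}
\label{sec:intro}
We study the regularized problem
\begin{equation}
\min_{x\in\R^N}\quad F(x)\coloneqq f(x)+\Psi(x),
\label{eq:f}
\end{equation}
with $f$ smooth and $\Psi$ convex. Regularized empirical risk
minimization (ERM) and its dual both have this form. For training data
spread over many machines, \citet{LLW19} proposed the method DPLBFGS.
Each main iteration builds an LBFGS model of $f$, applies $S$
iterations of the proximal-gradient method SpaRSA to the resulting
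subproblem, and backtracks until $F$ decreases enough. Their main
result, stated as four theorems, is that every fixed $S\ge1$ gives a
global rate. The rate is $O(1/t)$ for convex problems, linear under
quadratic growth, linear with a better factor under optimal set strong
convexity, and $O(1/\sqrt t)$ in a stationarity measure for nonconvex
problems.

The existing proof has several independent parts. The LBFGS matrices
are bounded through their traces, their determinants, and a product
formula for their inverses. SpaRSA is analyzed through a subgradient
error bound. The outer rates are imported from \citet{LW19} and
\citet{PZZ18}, and the nonconvex rate depends in turn on a lemma of
\citet{TY09} that compares proximal steps in two metrics. We show that
most of these tools can be dropped. The entire argument, starting from
the definition of the algorithm, then takes about two pages.

\subsection{Contributions}
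The proof is simpler than earlier ones in three places.
\begin{itemize}
\item The LBFGS bounds follow from scale invariance and compactness.
	No trace, determinant, inverse update, or norm recursion is needed.
\item A single two-sided inequality gives both the termination of
	backtracking in SpaRSA and its linear rate $\eta$, without
	subgradients or error bounds. The resulting bound on $1/(1-\eta)$
	is linear in the condition number of the model, where the original
	worst-case bound is quadratic.
\item The nonconvex rate comes from the same inequality as the convex
	rates, evaluated at a different vector. The Tseng--Yun lemma is
	not used, and the constant is smaller.
\end{itemize}
The line-search estimate and the scalar recursions for convex problems
were already short. We keep those arguments and write them out in
full. We also resolve an ambiguity in the original statements, which
assume convexity of $F$ although the results they invoke assume
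convexity of $f$. Our proof covers both readings.

\subsection{Organization}
Section~\ref{sec:alg} recalls the algorithm.
Section~\ref{sec:analysis} states the results and matches them with
the original ones. Section~\ref{sec:related} compares proofs and
credits the ideas we use, and Section~\ref{sec:conclusions} concludes.
All proofs are in Appendix~\ref{app:proofs}, and
Appendix~\ref{app:example} contains an example on the convexity
hypothesis.

\subsection{Notation and Assumptions}
We write $\|\cdot\|$ for the Euclidean and spectral norms,
$\|p\|_H^2\coloneqq p^\top Hp$, and $F^*\coloneqq\inf F$. The
following is in force throughout.
\begin{assumption}
The gradient of $f$ is $L$-Lipschitz continuous with $L>0$, the
function $\Psi$ is proper, closed, and convex, and the starting point
$x^0$ lies in $\dom\Psi$.
\end{assumption}
Fix $\rho\ge0$ such that $f+\frac\rho2\|\cdot\|^2$ is convex. We take
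$\rho=0$ if $f$ is convex, and $\rho=L$ is always valid. At the
current iterate $x$, and for $H\succ0$, set
\[
\Delta(p)\coloneqq\nabla f(x)^\top p+\Psi(x+p)-\Psi(x),\qquad
Q_H(p)\coloneqq\Delta(p)+\tfrac12\|p\|_H^2,\qquad
Q_H^*\coloneqq\min Q_H\le0.
\]
The definitions of $\rho$ and $L$ give
\begin{equation}
\Delta(p)-\tfrac\rho2\|p\|^2\le F(x+p)-F(x)\le
\Delta(p)+\tfrac L2\|p\|^2.
\label{eq:sandwich}
\end{equation}
Every convex function $\ell$ with $\ell(0)=0$, such as $\Delta$,
satisfies
\begin{equation}
\ell(av)\le a\,\ell(v),\qquad 0<a\le1.
\label{eq:scale}
\end{equation}

\section{Algorithm}
\label{sec:alg}
The iterates of DPLBFGS do not depend on how the arithmetic is shared
among machines, so we describe it as a method for \eqref{eq:f}. Its
parameters are integers $m,S\ge1$ and scalars $a_0,\delta>0$,
$\beta>1$, and $\theta,\sigma_0,\sigma_1\in(0,1)$.

\subsection{Constructing $H$}
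The pair $s=x^{i+1}-x^i$, $y=\nabla f(x^{i+1})-\nabla f(x^i)$ is
stored if $s\ne0$ and $s^\top y\ge\delta\|s\|^2$. Only the $m$ newest
stored pairs are kept. At main iteration $t$, let
$\gamma_t\coloneqq y^\top y/s^\top y$ for the newest pair. The matrix
$\tilde H_t$ is obtained from $\gamma_tI$ by applying
\begin{equation}
H\mapsto H^+\coloneqq
H-\frac{Hss^\top H}{s^\top Hs}+\frac{yy^\top}{s^\top y}
\label{eq:bfgs}
\end{equation}
to the kept pairs, oldest first. (The implementation holds this same
matrix in the compact form of \citet{BNS94}.) While no pair is stored,
$\gamma_t=a_0$ and $\tilde H_t=a_0I$.

\subsection{Solving the Subproblem}
Given $H$, initially $\tilde H_t$, the direction is computed by $S$
iterations of SpaRSA \citep{WNF09} on $Q_H$. They start from $p=0$, or
from any $p$ with $Q_H(p)\le0$. At an inner iterate $p$, define the
convex function
\[
\ell(u)\coloneqq(\nabla f(x)+Hp)^\top u+\Psi(x+p+u)-\Psi(x+p),
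\]
so that
\begin{equation}
Q_H(p+u)-Q_H(p)=\ell(u)+\tfrac12\|u\|_H^2.
\label{eq:expand}
\end{equation}
For a trial value $\psi>0$, SpaRSA computes the minimizer $u$ of
$q(u)\coloneqq\ell(u)+\frac\psi2\|u\|^2$. It moves to $p+u$ if
\begin{equation}
D\coloneqq Q_H(p)-Q_H(p+u)\ge\tfrac{\sigma_0\psi}{2}\|u\|^2,
\label{eq:accept}
\end{equation}
and otherwise tries again with $\beta\psi$. The first trial value is
the Rayleigh quotient $\|u\|_H^2/\|u\|^2$ of the previous inner step,
or $\gamma_t$ if that step is zero or does not exist.

\subsection{Sufficient Function Decrease}
The next iterate is $x^{t+1}=x^t+\lambda_tp$. The line-search variant,
DPLBFGS-LS, takes for $\lambda_t$ the largest
$\lambda\in\{1,\theta,\theta^2,\dotsc\}$ with
\begin{equation}
F(x+\lambda p)-F(x)\le\sigma_1\lambda\Delta(p).
\label{eq:armijo}
\end{equation}
The trust-region variant, DPLBFGS-TR, takes $\lambda_t=1$. It replaces
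$H$ by $H/\theta$ and recomputes $p$ until
\begin{equation}
F(x+p)-F(x)\le\sigma_1Q_H(p).
\label{eq:decrease}
\end{equation}
In both variants, $H_t$ denotes the last matrix used at iteration $t$.

\subsection{Cost Analysis}
\label{subsec:cost}
For ERM with $d$ features, the implementation in \citet{LLW19} spends
a constant number of rounds of $O(d)$ communication on each gradient
and each direction $p$. Its other messages have length $O(m)$ per
SpaRSA iteration and $O(1)$ per backtracking trial.
Lemmas~\ref{lemma:sparsa} and~\ref{lemma:back} below bound the numbers
of trials uniformly in $t$. A bound on the number of main iterations
is therefore, up to a constant factor, a bound on the number of rounds
of $O(d)$ communication.

\section{Convergence Rate and Communication Complexity Analysis}
\label{sec:analysis}
There is one lemma for each of the three stages of a main iteration.

\begin{lemma}
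\label{lemma:lbfgs}
There are $c_1\ge c_2>0$ such that
$c_2I\preceq\tilde H_t\preceq c_1I$ for all $t$. Any such constants
also satisfy $c_2\le\gamma_t\le c_1$.
\end{lemma}

\begin{lemma}
\label{lemma:sparsa}
Suppose $0\prec cI\preceq H\preceq CI$ and $\gamma_t\in[c,C]$, and put
$\bar\psi\coloneqq\beta C/(1-\sigma_0)$. Each SpaRSA iteration accepts
some $\psi\in[c,\bar\psi]$. With $\eta=1-\sigma_0c/\bar\psi$, the
output after $S$ or more iterations satisfies
\begin{equation}
Q_H(p)\le(1-\eta^S)\,Q_H^*.
\label{eq:approx}
\end{equation}
\end{lemma}

\begin{lemma}
\label{lemma:back}
The following hold.
\begin{enumerate}
\item If $H\succ0$, $b\in[0,1)$, and $Q_H(p)\le(1-b^2)Q_H^*$, then
	$\Delta(p)\le-\|p\|_H^2/(1+b)$.
\item In DPLBFGS-LS, \eqref{eq:approx} implies
	\[
	\lambda_t\ge\min\left\{1,
	\frac{2\theta(1-\sigma_1)c_2}{L(1+\eta^{S/2})}\right\}.
	\]
\item DPLBFGS-TR rescales $H$ at most
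	$\max\{0,\lceil\log_\theta(c_2/L)\rceil\}$ times per main
	iteration, and every matrix it tries satisfies
	$c_2I\preceq H\preceq c_1\max\{1,L/(c_2\theta)\}I$.
\end{enumerate}
\end{lemma}

The four theorems share the following setting.
\begin{quote}
Run either variant of DPLBFGS. Let $\eta\in[0,1)$ be any number for
which \eqref{eq:approx} holds at all main iterations, let $M<\infty$
be any upper bound on the $\|H_t\|$, and let $\bar\lambda>0$ be any
lower bound on the $\lambda_t$.
\end{quote}
These numbers exist by the lemmas. In particular,
Lemma~\ref{lemma:sparsa} supplies an $\eta$ independent of $S$ and
$t$: take $c=c_2$, with $C=c_1$ for DPLBFGS-LS and
$C=c_1\max\{1,L/(c_2\theta)\}$ for DPLBFGS-TR.

In the first three theorems, the solution set $\Omega$ is nonempty,
$P_\Omega(x)$ is a point of $\Omega$ nearest to $x$, and we exclude
the trivial case $x^0\in\Omega$. Put
\begin{gather*}
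e_t\coloneqq F(x^t)-F^*,\qquad
r_t\coloneqq P_\Omega(x^t)-x^t,\qquad
R_0\coloneqq\sup_{F(x)\le F(x^0)}\|x-P_\Omega(x)\|,\\
\kappa\coloneqq\frac{c_2}{c_2+\rho},\qquad
\tau_t\coloneqq\kappa\sigma_1(1-\eta^S)\lambda_t,\qquad
\bar\tau\coloneqq\kappa\sigma_1(1-\eta^S)\bar\lambda.
\end{gather*}
Thus $\kappa=1$ when $f$ is convex. Let $\cN(\epsilon)$ be the first
$t$ with $e_t\le\epsilon$, and let
$T(z)\coloneqq\max\{0,1+(2/\bar\tau)\log(e_0/z)\}$. By
Section~\ref{subsec:cost}, accuracy $\epsilon>0$ costs
$O(\cN(\epsilon))$ rounds of $O(d)$ communication. Convexity of $F$
enters only through the condition that, for all $x\in\dom\Psi$ and
$a\in[0,1]$,
\begin{equation}
F\big((1-a)x+aP_\Omega(x)\big)\le(1-a)F(x)+aF^*
-\frac{\nu a(1-a)}2\|x-P_\Omega(x)\|^2.
\label{eq:strong}
\end{equation}
Every convex $F$ satisfies it with $\nu=0$. With $\nu>0$ it is called
optimal set strong convexity.

\begin{theorem}
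\label{thm:convex}
Suppose that $R_0<\infty$ and that $F$ is convex, or merely satisfies
\eqref{eq:strong} with $\nu=0$.
\begin{enumerate}
\item If $e_t\ge\|r_t\|_{H_t}^2$, then $e_{t+1}\le(1-\tau_t/2)e_t$.
\item The first index $t_0$ with $e_{t_0}<MR_0^2$ is at most
	$T(MR_0^2)$, and
	\[
	e_t\le\frac{2MR_0^2}{2+\sum_{i=t_0}^{t-1}\tau_i},\qquad t\ge t_0.
	\]
\end{enumerate}
Moreover, $\cN(\epsilon)\le T(\epsilon)$ if $\epsilon\ge MR_0^2$, and
$\cN(\epsilon)\le T(MR_0^2)+\lceil2MR_0^2/(\bar\tau\epsilon)\rceil$
otherwise.
\end{theorem}

\begin{theorem}
\label{thm:qg}
Suppose that $F$ is convex and that, for some $\mu>0$,
\begin{equation}
F(x)-F^*\ge\tfrac\mu2\|x-P_\Omega(x)\|^2\quad\text{for all }x.
\label{eq:qg}
\end{equation}
Let $\phi(h)\coloneqq\mu/(4h)$ if $\mu\le2h$, and
$\phi(h)\coloneqq1-h/\mu$ otherwise. Then
\begin{equation}
e_{t+1}\le\big(1-\tau_t\,\phi(\|H_t\|)\big)e_t\quad\text{for all }t,
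\label{eq:qlinear}
\end{equation}
and
\begin{equation}
\cN(\epsilon)\le
\begin{cases}
T(MR_0^2)+\left\lceil\dfrac1{\bar\tau\phi(M)}
\log\dfrac{MR_0^2}\epsilon\right\rceil&\text{if }\epsilon<MR_0^2,\\[2ex]
T(\epsilon)&\text{otherwise.}
\end{cases}
\label{eq:count}
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:strong}
If \eqref{eq:strong} holds with $\nu=\mu>0$, then \eqref{eq:qlinear}
and \eqref{eq:count} hold with $\phi(h)\coloneqq\mu/(\mu+h)$.
\end{theorem}

\begin{theorem}
\label{thm:nonconvex}
Let $G_t$ be the minimizer of $Q_I$ at $x^t$. With no convexity
assumption on $f$ or $F$,
\[
\min_{0\le i\le t}\|G_i\|^2\le
\frac{2\max\{1,M\}\,\big(F(x^0)-F^*\big)}
{\sigma_1(1-\eta^S)(t+1)\min_{0\le i\le t}\lambda_i},
\]
and every limit point of $\{x^t\}$ is stationary.
\end{theorem}

We now match these statements with the four theorems in
\citet[Section~3]{LLW19}. In place of our factor $2\max\{1,M\}$, their
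nonconvex bound has
\[
\frac{M^2}{2c_2}\left(1+\frac1{c_2}
+\sqrt{1-\frac2M+\frac1{c_2^2}}\right)^2.
\]
This expression decreases in $c_2\in(0,M]$ and equals
$2\max\{M,1/M\}\ge2\max\{1,M\}$ at $c_2=M$. Hence
Theorem~\ref{thm:nonconvex} implies their bound.

For convex $f$, Theorems~\ref{thm:convex}--\ref{thm:strong} give
exactly their rates and communication bounds. If the hypothesis is
placed on $F$ alone, their formulas still follow for each $S$, with
$\eta$ replaced by the number $\tilde\eta\in[\eta,1)$ defined by
$1-\tilde\eta^S=\kappa(1-\eta^S)$. This number also satisfies
\eqref{eq:approx}, but it depends on $S$. Some such change is
necessary: Appendix~\ref{app:example} shows that, for nonconvex $f$,
the formulas can fail for every $\eta$ independent of $S$.

Finally, the proofs of the theorems use only \eqref{eq:approx}, the
acceptance tests, and the bounds $c_2I\preceq H_t\preceq MI$ and
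$\lambda_t\ge\bar\lambda$. They therefore also cover other start-up
matrices and solvers, such as the block-diagonal start suggested for
the dual problem, whenever these conditions hold.

\section{Related Works}
\label{sec:related}
The trace and determinant argument for LBFGS goes back to
\citet{LN89}. It is the one used by \citet{LLW19}, and it remains in
use \citep{Li26}. A shorter known route bounds the norms of the direct
and inverse updates by two recursions; see \citet[Lemma~4.1]{Man24}.
Lemma~\ref{lemma:lbfgs} needs neither recursion, only the textbook fact
that \eqref{eq:bfgs} preserves positive definiteness \citep{NW06}. We
know no reference for the compactness argument, though it is
elementary enough to be folklore. It gives no numerical values for
$c_1$ and $c_2$, and the original lemma likewise asserts only their
existence. Our theorems hold for any valid pair, so Mannel's explicit
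values may be substituted.

The criterion \eqref{eq:approx} was studied by \citet{BLPP16} and
\citet{LW19}, and the latter is the closest work to ours. Parts 1 and
2 of Lemma~\ref{lemma:back} are its Corollary~1, and we use the same
test point. Part 3 is a coarse form of its Lemma~4. The idea of
testing the model on the segment toward a solution appears in
\citet{Nes13}. It was applied to inexact variable-metric steps by
\citet{LW19}, and under quadratic growth by \citet{PZZ18} and
\citet[Theorem~2]{LW20}. Our proofs of
Theorems~\ref{thm:convex}--\ref{thm:strong} follow these works and add
only the factor $\kappa$. A similar shortening of the test vector
serves a different purpose in \citet[Lemma~2]{LW20}. These general
analyses take bounds on the matrices and the accuracy of the inner
solver as hypotheses, so Lemmas~\ref{lemma:lbfgs}
and~\ref{lemma:sparsa} or substitutes for them are needed in any case.

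For the inner solver, \citet{LLW19} first bound $\psi$. They then
extract a subgradient from the optimality condition of the proximal
step and insert it into an error bound. For inexact proximal steps
they refer to the general theory of \citet{LW19}. Inequality
\eqref{eq:inner} below does all of this at once. Its left half is a
proximal Polyak--{\L}ojasiewicz inequality in the sense of
\citet{KNS16}, who also use the monotonicity of the scaled model
decrease in the proximal parameter. Here it is an instance of
\eqref{eq:scale}.

For nonconvex problems, \citet{LW19} bound the exact solution of the
subproblem and then pass to $G_t$ through \citet[Lemma~3]{TY09}. That
lemma is the source of the square root in the original constant. We
instead evaluate the model at a multiple of $G_t$, which is the
composite form of the Cauchy decrease argument for trust-region
methods \citep[Chapter~4]{NW06}.

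\section{Conclusions}
\label{sec:conclusions}
The guarantees of DPLBFGS follow from one compactness argument and
from evaluating quadratic models at shortened vectors. The form of the
update \eqref{eq:bfgs} is used only in Lemma~\ref{lemma:lbfgs}. The
same proof therefore applies to any limited-memory secant update that
is continuous, preserves positive definiteness, and is unchanged when
$s$ and $y$ are scaled together.

\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lemma:lbfgs}]
If $H\succ0$ and $s^\top y>0$, then $H^+\succ0$. Indeed, by
Cauchy--Schwarz the quadratic form of the first two terms in
\eqref{eq:bfgs} is nonnegative and vanishes only on multiples of $s$,
and the form of the last term is nonnegative and positive at $s$.

Dividing a pair $(s,y)$ by $\|s\|$ changes neither \eqref{eq:bfgs} nor
$\gamma_t$, and places the pair in the compact set
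\[
\cK\coloneqq\{(s,y):\|s\|=1,\ \|y\|\le L,\ s^\top y\ge\delta\}.
\]
The matrix built from $j$ pairs is a continuous function on $\cK^j$
with positive definite values. So all the $\tilde H_t$ lie in one
compact set of positive definite matrices, namely $\{a_0I\}$ together
with the images of $\cK,\dotsc,\cK^m$. This gives $c_1$ and $c_2$.

If no pair is stored, then $\tilde H_t=\gamma_tI$. Otherwise
\eqref{eq:bfgs} gives $\tilde H_ts=y$ for the newest pair, so
$\gamma_t$ is the Rayleigh quotient of $\tilde H_t$ at
$\tilde H_t^{1/2}s$. In both cases $\gamma_t\in[c_2,c_1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:sparsa}]
The first trial value lies in $[c,C]$, so every trial has
$a\coloneqq c/\psi\le1$. For any $v$, \eqref{eq:scale} and
\eqref{eq:expand} give
\[
q(u)\le q(av)\le a\big(\ell(v)+\tfrac c2\|v\|^2\big)
\le a\big(Q_H(p+v)-Q_H(p)\big).
\]
Also $-q(u)=D+\frac12(\|u\|_H^2-\psi\|u\|^2)$ by \eqref{eq:expand}.
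Minimizing over $v$, we obtain
\begin{equation}
\frac c\psi\big(Q_H(p)-Q_H^*\big)\le-q(u)\le D+\frac{C-\psi}2\|u\|^2.
\label{eq:inner}
\end{equation}
The left side is nonnegative, so \eqref{eq:accept} holds as soon as
$(1-\sigma_0)\psi\ge C$. Hence the accepted $\psi$ is at most
$\bar\psi$. For that $\psi$, using $C\le\bar\psi$ and then
\eqref{eq:accept}, the right side of \eqref{eq:inner} is at most
\[
D+\frac{\bar\psi-\psi}{\sigma_0\psi}D\le\frac{\bar\psi}{\sigma_0\psi}D.
\]
Now $\psi$ cancels, leaving $D\ge(1-\eta)(Q_H(p)-Q_H^*)$. Each
iteration thus multiplies $Q_H(p)-Q_H^*$ by at most $\eta$. The
initial value is at most $-Q_H^*$, which proves \eqref{eq:approx}.
\end{proof}

The same proof allows inexact proximal steps. If only
$q(u)\le\omega\min q$ for a fixed $\omega\in(0,1]$, the left side of
\eqref{eq:inner} gains a factor $\omega$, and
$\eta=1-\omega\sigma_0c/\bar\psi$.

\begin{proof}[Proof of Lemma~\ref{lemma:back}]
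1. Let $b>0$. Since $Q_H^*\le Q_H(p/(1+b))$, \eqref{eq:scale} gives
\[
\Delta(p)+\tfrac12\|p\|_H^2\le
(1-b)\Delta(p)+\frac{1-b}{2(1+b)}\|p\|_H^2.
\]
Rearrange and divide by $b$. If $b=0$, the hypothesis also holds for
every $b\in(0,1)$, and we let $b\downarrow0$.

2. Put $b=\eta^{S/2}$. For $\lambda\in(0,1]$, by \eqref{eq:sandwich},
\eqref{eq:scale}, and Part 1,
\[
F(x+\lambda p)-F(x)\le\lambda\Delta(p)+\frac{L\lambda^2}2\|p\|^2
\le\left(1-\frac{L(1+b)\lambda}{2c_2}\right)\lambda\Delta(p).
\]
As $\Delta(p)\le0$, \eqref{eq:armijo} holds once
$\lambda\le2(1-\sigma_1)c_2/(L(1+b))$. Backtracking loses at most a
further factor $\theta$.

3. If $H\succeq LI$, then \eqref{eq:sandwich} and $Q_H(p)\le0$ give
$F(x+p)-F(x)\le Q_H(p)\le\sigma_1Q_H(p)$. So $\theta^{-j}\tilde H_t$
is rejected only if $\theta^{-j}<L/c_2$, and both claims follow.
\end{proof}

All four theorems come from one inequality. Since
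$\Delta(p)\le Q_{H_t}(p)$, either acceptance test combined with
\eqref{eq:approx} yields
\begin{equation}
F(x^{t+1})-F(x^t)\le\sigma_1(1-\eta^S)\lambda_t\,Q_{H_t}(v)
\qquad\text{for every }v\in\R^N.
\label{eq:master}
\end{equation}
Taking $v=0$ shows that $F(x^t)$ is nonincreasing. It remains to take
for $v$ a multiple of $r_t$ or of $G_t$.

\begin{proof}[Proof of Theorems~\ref{thm:convex}--\ref{thm:strong}]
By \eqref{eq:sandwich} and $H_t\succeq c_2I$,
\[
Q_{H_t}(v)\le F(x^t+v)-F(x^t)+\frac1{2\kappa}\|v\|_{H_t}^2.
\]
For $a\in[0,1]$, insert $v=\kappa ar_t$ into \eqref{eq:master}. Using
\eqref{eq:strong} at $\kappa a$, and $1-\kappa a\ge1-a$, we get
\begin{equation}
e_{t+1}\le e_t-\tau_t\left(ae_t+\frac{\nu a(1-a)}2\|r_t\|^2
-\frac{a^2}2\|r_t\|_{H_t}^2\right).
\label{eq:chord}
\end{equation}
Each rate is now a choice of $a$.

\emph{Theorem~\ref{thm:convex}.} Here $\nu=0$, and $a=1$ gives Part 1.
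By monotonicity, $\|r_i\|_{H_i}^2\le MR_0^2$ for all $i$. If
$e_t\ge z\ge MR_0^2$, then Part 1 applies at all earlier iterations,
so $z\le e_0\exp(-\bar\tau t/2)$. The first index with $e_t<z$ is
therefore at most $T(z)$. This bounds $t_0$, and also $\cN(\epsilon)$
for $\epsilon\ge MR_0^2$.

For $t\ge t_0$, the choice $a=e_t/(MR_0^2)$ gives
$e_{t+1}\le e_t-\tau_te_t^2/(2MR_0^2)$. Unless $e_{t+1}=0$, in which
case all later gaps vanish, this implies
\[
\frac1{e_{t+1}}\ge\frac1{e_t}+\frac{\tau_t}{2MR_0^2}.
\]
Summing from $t_0$ and using $e_{t_0}<MR_0^2$ proves Part 2, and with
it the remaining bound on $\cN(\epsilon)$.

\emph{Theorem~\ref{thm:qg}.} By \eqref{eq:qg},
$\|r_t\|_{H_t}^2\le2\|H_t\|e_t/\mu$. With $\nu=0$, the bracket in
\eqref{eq:chord} is thus at least $(a-a^2\|H_t\|/\mu)e_t$. The choice
$a=\min\{1,\mu/(2\|H_t\|)\}$ gives \eqref{eq:qlinear}.

\emph{Theorem~\ref{thm:strong}.} Take $a=\mu/(\mu+\|H_t\|)$. Then
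$\mu(1-a)=a\|H_t\|$, so the bracket in \eqref{eq:chord} is at least
$ae_t$. This is \eqref{eq:qlinear}.

\emph{The count \eqref{eq:count}.} Condition \eqref{eq:strong} with
$\nu=\mu$ implies \eqref{eq:qg}: bound its left side below by $F^*$,
cancel $1-a$, and let $a\uparrow1$. So in both theorems
$R_0^2\le2e_0/\mu$, and Theorem~\ref{thm:convex} applies. It settles
the case $\epsilon\ge MR_0^2$ and gives $t_0\le T(MR_0^2)$. Both
functions $\phi$ are decreasing, so
$e_t\le MR_0^2\exp(-\bar\tau\phi(M)(t-t_0))$ for $t\ge t_0$, which
settles the other case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Part 1 of Lemma~\ref{lemma:back}, with $H=I$ and $b=0$, gives
$\Delta(G_t)\le-\|G_t\|^2$. For $a=1/\max\{1,M\}$, \eqref{eq:scale}
then gives
\[
Q_{H_t}(aG_t)\le\left(-a+\frac{a^2M}2\right)\|G_t\|^2
\le-\frac a2\|G_t\|^2.
\]
Insert $v=aG_t$ into \eqref{eq:master} and sum to obtain
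\begin{equation}
\sigma_1(1-\eta^S)\sum_{i=0}^t\lambda_i\|G_i\|^2
\le2\max\{1,M\}\big(F(x^0)-F(x^{t+1})\big).
\label{eq:sum}
\end{equation}
This proves the rate.

Let $\bar x$ be a limit point. Since $F$ is closed and $F(x^t)$ is
nonincreasing, $F(x^t)\ge F(\bar x)>-\infty$ for all $t$. Thus
\eqref{eq:sum} and $\lambda_i\ge\bar\lambda$ force $G_t\to0$. Now
$G_t=\prox_\Psi(x^t-\nabla f(x^t))-x^t$, and the proximal map of a
proper closed convex function is $1$-Lipschitz \citep{Mor65}. Hence
$\bar x=\prox_\Psi(\bar x-\nabla f(\bar x))$, that is,
$0\in\nabla f(\bar x)+\partial\Psi(\bar x)$.
\end{proof}

\section{An Example on the Convexity Hypothesis}
\label{app:example}
This example is not used in the proofs. It shows that $\kappa$ cannot
be replaced by $1$ when only $F$ is convex and $\eta$ must be
independent of $S$. Take $N=1$, $x^0\ne0$, $a_0=1/2$,
$\rho\ge4/\sigma_1$, and
\[
f(x)=-\frac\rho2x^2,\qquad\Psi(x)=\frac{\rho+1}2x^2.
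\]
Then $F(x)=x^2/2$ satisfies \eqref{eq:strong} and \eqref{eq:qg} with
$\nu=\mu=1$. As $f$ is concave, no pair is ever stored, so
$\tilde H_t=\gamma_t=1/2$. The first SpaRSA trial has $q=Q_H$. It
returns the exact minimizer $p=-x/(\rho+3/2)$ and passes
\eqref{eq:accept}, and later inner steps are zero. Both variants
accept $p$ with unit step, because
$F(x+p)-F(x)\le\Delta(p)\le Q_H(p)<0$. For every $S$, therefore,
\[
\frac{e_{t+1}}{e_t}=\left(1-\frac1{\rho+3/2}\right)^2
>1-\frac{\sigma_1}2.
\]
With $\kappa$ replaced by $1$, each of
Theorems~\ref{thm:convex}--\ref{thm:strong} would bound this ratio by
$1-\sigma_1(1-\eta^S)/2$. For any fixed $\eta<1$, that bound fails
once $S$ is large.

\end{document}
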